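# Autonomous Exploration For Navigating From Anywhere: The Price Of Irreversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the autonomous exploration problem of Lim and Auer, an agent learns to reach states from one fixed starting state. We ask for more: a $(1+\varepsilon)$-optimal route between any two discovered states, however close they are. The price is set by the irreversibility $\kappa(s)$ of each state, a number between $1$ and $O(L)$, where $L$ is the exploration radius. With $A$ actions and $S$ states incrementally reachable within $(1+\varepsilon)L$ steps, our algorithm uses $\tilde O\big(\frac{AL}{\varepsilon^2}(S+\sum_s\kappa(s))\big)$ exploration steps. It needs no knowledge of $S$ or $\kappa$, and a lower bound shows that the sum is necessary. When stopped early, it solves the original problem in the optimal $\tilde O(SAL/\varepsilon^2)$ steps.

**Keywords:** autonomous exploration, reinforcement learning, stochastic shortest paths, sample complexity

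## 1. Introduction

Lim and Auer (2012) gave intrinsically motivated learning a performance measure. An agent in a possibly infinite environment must find the states that are incrementally reachable in $L$ steps, together with a policy for reaching each. Their main theorem bounds the exploration by $\tilde O(SAL^3/\varepsilon^3)$. Better bounds were obtained by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023).

All these guarantees concern trips that begin in the starting state. An agent standing next to its goal may be told to go home first, and so spend $L$ steps on a one-step task. We strengthen the theorem so that one stationary policy per goal is nearly optimal from everywhere, and we determine what this costs. Where moves can be undone, a short trip can be practised repeatedly, and the stronger guarantee costs only logarithmic factors. Where they cannot, each state contributes to the cost in proportion to its own irreversibility.

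## 2. Problem Definition

The environment is a Markov decision process (MDP) without rewards. It has a countable state space $\mathcal S$, a starting state $s_0$, $A\ge2$ actions, and unknown transition distributions $P_{x,a}$. The learner follows a single trajectory and is charged for every step. We keep the one assumption of Lim and Auer.

**Assumption 1** *One of the actions, RESET, leads from every state to $s_0$.*

**Definition 1 (Distances)** *A policy on $\mathcal K\subseteq\mathcal S$ is permitted all actions in $\mathcal K$ and only RESET elsewhere. Let $\tau(s,g|\pi)$ be the expected time that $\pi$ takes from $s$ to $g$. Let $d_{\mathcal K}(s,g)$ be its infimum over all policies on $\mathcal K$, including randomized and history-dependent ones.*

A stationary deterministic policy attains the infimum. For $x\ne g$ we have the Bellman equation $d_{\mathcal K}(x,g)=1+\min_aP_{x,a}d_{\mathcal K}(\cdot,g)$, with $a$ ranging over the permitted actions (Puterman, 1994, Chapter 7).

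**Definition 2 ($\mathcal S_L^\to$)** *A state is incrementally reachable in $L$ steps if it occurs in a sequence $z_0=s_0,z_1,\dots$ with $d_{\{z_0,\dots,z_{j-1}\}}(s_0,z_j)\le L$ for all $j\ge1$. These states form the set $\mathcal S_L^\to$.*

This set is finite and can itself be listed as one such sequence (Lim and Auer, 2012, Proposition 6). Throughout, $S=|\mathcal S^\to_{(1+\varepsilon)L}|$, and $d=d_{\mathcal K}$ for the set $\mathcal K$ that the learner outputs.

Two things make a trip from $s$ to $g$ hard to learn. Repeating it requires the way back, of length $d(g,s)$. And a rare mishap can cost about $d(s_0,g)$ steps, so that rare outcomes matter.

**Definition 3 (Irreversibility)** *For $s,g\in\mathcal K$ let*
$$\rho(s,g)=\frac{d(g,s)\,d(s_0,g)}{L},\qquad \kappa(s)=\max\Big\{1,\ \max_{g\in\mathcal K\setminus\{s\}}\frac{\rho(s,g)}{d(s,g)}\Big\}.$$

Because of RESET, $\kappa(s_0)=1$.

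### 2.1. Negative Results

The original problem requires $\Omega(SAL/\varepsilon^2)$ steps (Cai et al., 2022). Navigation from anywhere can require many more, and the contributions of different states add up.

**Proposition 4** *Let $A\ge3$, $L\ge8$, $\varepsilon\le1/8$, $\delta\le1/4$ and $n=2^b$ for an integer $b\ge1$. For any $k_1,\dots,k_n\in[b,L/4]$ there is a family of MDPs with $3n$ states, all in $\mathcal S_L^\to$, with the following properties:*

- *$n$ states $x_j$ have $\kappa(x_j)\le5k_j$ and the others have $\kappa\le4b$, so that $\sum_s\kappa(s)\le13\sum_jk_j$;*
- *if on each of these MDPs, with probability $1-\delta$, a learner stops within $T$ steps and outputs $(1+\varepsilon)$-optimal policies for all pairs of states, then*
$$T\ge\frac{(A-2)L}{1024\,\varepsilon^2}\Big(\sum_jk_j\Big)\log\frac1{2.4\,\delta}.$$

The proof is in Appendix A. It places a bandit problem in each $x_j$, behind a gate that takes $k_j$ steps to pass.

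### 2.2. Positive Results

Our algorithm ShuttleExplore matches this lower bound up to logarithmic factors. An additional input $M$ caps the irreversibility that it pays for.

**Theorem 5** *Let $L\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $M\in[1,\infty]$. With probability at least $1-\delta$, ShuttleExplore*

- *finds a set $\mathcal K$ with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\varepsilon)L}$;*
- *outputs for each $g\in\mathcal K$ a stationary deterministic policy $\pi_g$ on $\mathcal K$ with $\tau(s_0,g|\pi_g)\le(1+\varepsilon)L$ and*
$$\tau(s,g|\pi_g)\le d(s,g)+\varepsilon\max\Big\{d(s,g),\frac{\rho(s,g)}M\Big\}\quad\text{for all }s\in\mathcal K;$$
- *stops after a number of exploration steps that is*
$$O\Big(\frac{AL}{\varepsilon^2}\Big(S+\sum_{s\in\mathcal K}\min\{\kappa(s),M\}\Big)\log^3(2L)\,\log^3\frac{SAL}{\varepsilon\delta}\Big).$$

**Corollary 6** *On the event of Theorem 5:*

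1. *For $M=1$ the algorithm uses $\tilde O(SAL/\varepsilon^2)$ steps. Its policies are $(1+\varepsilon)$-optimal from $s_0$, and from any $s\in\mathcal K$ they lose at most $2\varepsilon\,(d(s,g)+d(g,s))$ steps.*
2. *For $M=\infty$ its policies are $(1+\varepsilon)$-optimal between all pairs in $\mathcal K$. It uses $\tilde O(\bar\kappa SAL/\varepsilon^2)$ steps, where $\bar\kappa=O(L)$ is the average of $\kappa$ over $\mathcal K$.*
3. *Let $\beta\ge1$, and suppose that $d(y,x)\le\beta$ whenever $x,y\in\mathcal K$ and $P_{x,a}(y)>0$ for some $a\ne$ RESET. Then $\bar\kappa\le6\beta$.*

**Remark 7** The best earlier bound in terms of $S$ is that of Chen et al. (2023). Its leading term is $\tilde O(\Gamma SAL/\varepsilon^2)$, where $\Gamma\le S$ is the branching factor, and it has further terms $S^2AL/\varepsilon$ and $S^2AL^3$. They remove $\Gamma$ under an identifiability assumption. The bound of Cai et al. (2022) depends instead on $|\mathcal S^\to_{2L}|$, which can be exponentially larger than $S$. Part 1 has none of these factors, terms or assumptions, and it implies the strongest objective, $\mathrm{AX}^+$, of Chen et al. Even the worst case of Part 2 is below the bound of Lim and Auer.

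## 3. Algorithm ShuttleExplore

The algorithm, shown in Figure 1, first discovers $\mathcal K$. It then tightens lower and upper estimates of all distances by practising trips. Put
$$J=\lceil\log_2 4L\rceil,\qquad \alpha=\frac{\varepsilon}{10^5J}.$$
Each part of the algorithm has a budget $T\ge2$ and uses $\ell=\lceil20\log(AT/\delta)\rceil$.

### 3.1. Computing Optimistic and Pessimistic Policies

A *task* $(\mathcal K,G,h,B)$ consists of a finite set $\mathcal K\ni s_0$, a finite stop set $G$, a scale $B\in[1,4L]$ and terminal costs $h:G\to[0,B]$. The aim is to minimize the time to enter $G$ plus the terminal cost, with a policy on $\mathcal K$. We write $\lambda=\alpha/B$.

Each pair $(x,a)$ with $a\ne$ RESET has a *block* of $n\ge0$ observed successors. For $V:\mathcal S\to[0,B]$, let $\hat PV$ and $\widehat{\operatorname{Var}}\,V$ be the mean and variance of $V$ under the empirical distribution of the block. Put
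$$\Phi^\pm(V)=\hat PV\pm\lambda\widehat{\operatorname{Var}}\,V,\qquad Q^\pm_V(x,a)=1+\Phi^\pm(V)\pm\frac{5\ell}{\lambda n}.$$
An empty block gives $Q_V^\pm=\pm\infty$, and $Q_V^\pm(x,\mathrm{RESET})=1+V(s_0)$. Define $\mathcal T^\pm V=h$ on $G$, and elsewhere
$$\mathcal T^\pm V(x)=(1-\lambda)\Big[\min_{a\text{ permitted}}Q_V^\pm(x,a)\Big]_0^B,$$
where the brackets clip to $[0,B]$.

The partial derivatives of $\Phi^\pm$ in the $n$ sampled values lie in $[0,2/n]$ and sum to one. Hence $\mathcal T^\pm$ is a monotone contraction in the supremum norm. Its fixed point is the *optimistic value* $V^-$ or the *pessimistic value* $V^+$. These are constant outside $\mathcal K\cup G$. We count only exploration steps, and take the fixed points to be computed exactly.

A fixed point $V$ is *admissible* if $V(s_0)\le B-1$. The upper clipping is then inactive, so a greedy action $a$ at $x\notin G$ satisfies
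$$Q_V^\pm(x,a)\le V(x)+\alpha.\tag{1}$$

### 3.2. Policy Evaluation

A *round* is specified by a task, a start $s\in\mathcal K\setminus G$, an effort $c\ge1$, and an estimate $r\in(0,4L]$ of the return time. With $v=V^-(s)$, put
$$m=\frac{cL\ell}{\alpha^2},\quad N=\Big\lceil\frac m{v+r}\Big\rceil,\quad F=\frac{Nv+2\ell/\lambda}{1-6\alpha},\quad u=(1+64\alpha)v+\frac{12\alpha Br}{cL}.\tag{2}$$
The round consists of $N$ *legs*. A leg starts in $s$ and follows the greedy policy of $V^-$ until it enters $G$. Before each leg a *transfer* brings the agent to $s$. Transitions seen during transfers are not recorded.

The *cost* of a round is its number of leg steps plus the terminal costs of its finished legs. The round *fails* as soon as the cost exceeds $F$, and it *succeeds* if all legs finish without this happening. It therefore has at most $F+1=O(m)$ leg steps.

A *frozen* round leaves the blocks alone. In a *live* round, each leg step with $a\ne$ RESET appends its outcome to a buffer of $(x,a)$ and tosses a coin. Heads has probability $1/(16n)$, where $n$ is the length of the block of $(x,a)$, or probability $1$ if $n=0$. Heads causes a *refresh*: the block is discarded, the contents of the buffer become the new block, and the buffer is emptied. The round then ends at once and counts as *skipped*.

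### 3.3. State Discovery

We add to $\mathcal S$ an unreachable state $\bot$. As a goal, it stands in for all states that have been seen too seldom to be named.

> **Input:** $L,\varepsilon,\delta,M$. **Output:** $\mathcal K$ and $\pi_g$ for $g\in\mathcal K$.
>
> 1. **Discovery.** For $T=2,4,8,\dots$ make an attempt, which is given up after $T$ leg steps. Start it with $\mathcal K=\{s_0\}$ and empty blocks and buffers, and repeat:
>    - (a) The candidates are $\bot$ and the states outside $\mathcal K$ that occur at least twice in one block. Candidate $g$ has the task $(\mathcal K,\{g\},0,4L)$.
>    - (b) If $V^-(s_0)>L$ for all candidates, go to Step 2.
>    - (c) Otherwise take a candidate with $V^-(s_0)\le L$. Run a live round from $s_0$ with $c=r=1$, using RESET as the transfer. If it succeeds, add the candidate to $\mathcal K$.
> 2. **Tables.** For $g\in\mathcal K$ set $\pi_g\equiv$ RESET, $B_g=4L$ and $\underline d_g(g)=\overline d_g(g)=0$. For $x\ne g$ set $\underline d_g(x)=1$ and $\overline d_g(x)=\infty$, except that $\overline d_{s_0}(x)=1$.
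> 3. **Trips from home.** Make call $0$ of Refine, with $c=1$. Then set $B_g=1+2\overline d_g(s_0)$.
> 4. **Ways back.** Make calls $1,\dots,J$ of Refine, with $c=1$.
> 5. **Irreversible states.** Make further calls with $c=1,2,4,\dots$, ending with the first $c\ge\min\{M,4L\}$.

*Figure 1: Algorithm ShuttleExplore*

### 3.4. Refinement

There are too many pairs of states to spend a round on each. Refine (Figure 2) practises randomly chosen pairs and certifies the others from the same data. Once the distance from $x$ to $g$ is known accurately, $x$ joins the stop set of $g$. Calls with a large effort therefore learn only at states with a large $\kappa$.

> **Input:** the call number $i$ and the effort $c$.
>
> Put $\gamma=(1+1000\alpha)^i$, $G_g=\{x\in\mathcal K:\overline d_g(x)\le\gamma\,\underline d_g(x)\}$, $\mathcal Z=\bigcup_g(\mathcal K\setminus G_g)$ and $D=|\mathcal Z|A$. Queue all pairs $(s,g)$ with $s\in\mathcal K\setminus G_g$. In call $0$, queue only those with $s=s_0$.
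>
> A round for $(s,g)$ has the task $(\mathcal K,G_g,\underline d_g,B_g)$ and $r=\overline d_s(g)$. Its first transfer follows $\pi_s$ to $s$. Later transfers follow $\pi_g$ to $g$ and then $\pi_s$ to $s$. Each round below draws its pair uniformly from the queue.
>
> Make $\ell$ *sweeps*, stopping early if the queue is empty:
>
> 1. **Train.** Empty the blocks and buffers. Draw $k$ uniformly from $\{0,\dots,R-1\}$, where $R=16C_1D\ell$. Run $k$ live rounds and freeze the blocks.
> 2. **Count.** Run $2\ell$ batches of $64D$ frozen rounds. Count the leg steps at $(x,a)$ in each batch, and let $n(x,a)$ be the $\ell$-th largest count.
> 3. **Sample.** Run $2\ell$ more such batches. Their first $n(x,a)$ outcomes at $(x,a)$ form its *fresh block*. If some $(x,a)$ has too few outcomes, abandon the sweep.
> 4. **Certify.** For $g\ne s_0$ compute the pessimistic value $V_g^+$ of $(\mathcal K,G_g,\overline d_g,B_g)$ from the fresh blocks. For a queued $(s,g)$ take $v$ and $u$ from (2), using the frozen blocks. If $V_g^+(s)\le\gamma u$, remove the pair and note $v$.
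>
> After the last sweep, replace $\underline d_g(s)$ by $\max\{\underline d_g(s),v\}$ for each removed pair. Replace $\overline d_g$ by the pointwise minimum of itself and all admissible $V_g^+$. Wherever this lowers $\overline d_g$, let $\pi_g$ play the greedy action of a minimizing $V_g^+$.

*Figure 2: Procedure Refine*

Here $C_1$ is the integer constant of Lemma 13. All calls use $T=\lceil(|\mathcal K|AL/(\alpha\delta))^{C_0}\rceil$. A call has $O(|\mathcal K|A\ell^2)$ rounds of $O(L^2\ell/\alpha^2)$ leg steps, even if every training runs for $R$ rounds. We fix the absolute constant $C_0$ so that $T$ exceeds this total, as well as $|\mathcal K|$, $\ell$ and $3J$.

## 4. Analysis of Algorithm ShuttleExplore and Proof of Theorem 5

This section states the lemmas with short sketches. Their full proofs are in Appendix B.

We imagine that each $(x,a)$ has an infinite *stack* of independent draws from $P_{x,a}$, which leg steps read in order. Every attempt, training step and sampling step has its own stacks. Blocks are then intervals among the first $T$ entries of a stack. We write $PV$ and $\operatorname{Var}V$ for the mean and variance under the relevant $P_{x,a}$.

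An event is *rare* if its probability is at most $(AT)^62^{-\ell}$. This is less than $\delta/(1000T)$.

### 4.1. Accuracy of a Block

The *excess* of a nonempty block at $V$ is
$$X^\pm(V)=\max\big\{0,\ \lambda n\big(\pm(\Phi^\pm(V)-PV)-2\lambda\operatorname{Var}V\big)\big\}.$$

**Lemma 8** *The excess is $3\lambda n$-Lipschitz in $V$. For a fixed $V:\mathcal S\to[0,B]$ and a block at a fixed position,*
$$\mathrm E\,e^{X^\pm(V)}\le2,\qquad\Pr\Big(\pm\big(PV-\Phi^\pm(V)\big)>\frac{4\ell}{\lambda n}\Big)\le e^{-\ell}.$$

**Lemma 9** *Fix a task and the positions of all blocks. Consider a block of $(x,a)$ with $x\in\mathcal K\setminus G$ and $1\le n\le T$, and condition on all stack entries outside it. Then $\mathrm E\,e^{X^\pm(V^\pm)}\le5T$. With probability at least $1-7Te^{-\ell}$,*
$$1+PV^+\le Q^+_{V^+}(x,a)\le1+PV^++2\lambda\operatorname{Var}V^++\frac{6\ell}{\lambda n}.\tag{3}$$

**Proof Sketch** The block influences $V^\pm$ only through the number $V^\pm(x)$, which can be discretized. ■

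### 4.2. Optimism

**Lemma 10** *Fix a finite $Z\ni s_0$, a state $g$ and a scale $B$ such that $f=d_Z(\cdot,g)$ has $f(s_0)\le B-1$. Except with probability $|Z|AT^2e^{-\ell}$, the following hold at all times, for all tasks with scale $B$ and $\mathcal K\supseteq Z$.*

1. *If $g\in G$ and $h\le f$ on $G$, then $V^-\le f$.*
2. *If $g\notin\mathcal K$, $G=\{\bot\}$, $h=0$, and no block contains $g$ twice, then $V^-(s_0)\le f(s_0)$.*

**Proof Sketch** We show that $\mathcal T^-f\le f$. The bonus has room to ignore one occurrence of $g$ per block. ■

### 4.3. Bounds on the Cost of a Round

**Lemma 11** *Fix $V:\mathcal S\to[0,B]$. Suppose that the agent runs a sequence of segments, with arbitrary moves between them. Suppose that every step of a segment, taken from a state $x$, satisfies*
$$PV\le V(x)-(1-\alpha)+2\lambda\operatorname{Var}V+z/\lambda\tag{4}$$
*for a charge $z\ge0$ determined before the step. Then with probability at least $1-e^{-\ell}$, at all times,*
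$$(1-6\alpha)\Big(\#\text{steps}+\sum_{\text{finished segments}}V(\text{end})\Big)\le\sum_{\text{begun segments}}V(\text{start})+\frac{\ell+\sum z}\lambda .$$

**Lemma 12** *Consider a round, a number $\gamma\ge1$, and a fixed $V:\mathcal S\to[0,B]$ with $V\le\gamma h$ on $G$. Suppose that for all $x\notin G$ and all permitted $a$,*
$$V(x)\le1+PV+2\lambda\operatorname{Var}V+y(x,a)/\lambda,\qquad y(x,a)\in[0,\infty].$$
*If, with probability at least $e^{-\ell}$, the round succeeds and its leg steps have $\sum y\le6\ell$, then $V(s)\le\gamma u$.*

**Proof Sketch** For both lemmas we apply a slightly concave quadratic to $V$. Its curvature cancels the variance term and leaves a supermartingale. ■

### 4.4. Bound on the Number of Unsuccessful Rounds

**Lemma 13** *Fix a set $\mathcal Z$ of at most $T$ states. Fix at most $e^{|\mathcal Z|\ell}$ menus, each a set of at most $e^{3\ell}$ tasks with $\mathcal K\setminus G\subseteq\mathcal Z$. Starting from empty blocks and buffers, run adaptively chosen live rounds for at most $T$ leg steps, such that all tasks used lie in one (possibly random) menu. Apart from a rare event, at most $C_1|\mathcal Z|A\ell$ rounds with admissible $V^-$ fail or are skipped, where $C_1$ is an absolute constant.*

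**Proof Sketch** Once the list of refreshes is fixed, a discarded block has no influence on later values. Lemma 9 can then be applied to the discarded blocks one after another, which bounds the total excess at refresh times. The coins make these times a random sample of all steps. ■

### 4.5. State Discovery

**Lemma 14** *Apart from four rare events per attempt, Step 1 of Figure 1 ends after $O\big(\frac{SAL}{\alpha^2}\log^2\frac{SAL}{\alpha\delta}\big)$ steps. It ends with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\varepsilon)L}$ and $d(s_0,g)\le(1+\varepsilon/5)L$ for all $g\in\mathcal K$.*

**Proof Sketch** Lemma 12 keeps distant states out of $\mathcal K$. Lemma 10 prevents stopping too early, and Lemma 13 bounds the time. ■

### 4.6. Refinement

The tables are *valid* if, for all $g\in\mathcal K$, we have $\underline d_g\le d(\cdot,g)$ on $\mathcal K$ and
$$\overline d_g(x)\ge1-\alpha+P_{x,\pi_g(x)}\overline d_g\quad\text{for all }x\ne g.$$
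Since $\overline d_g\ge0$, summing this inequality along a trajectory of $\pi_g$ gives
$$d(s,g)\le\tau(s,g|\pi_g)\le\overline d_g(s)/(1-\alpha).\tag{5}$$

**Lemma 15** *Suppose that a call starts with valid tables, and that for all $g\in\mathcal K\setminus\{s_0\}$:*

- *$d(s_0,g)\le1.2L$ and $1+d(s_0,g)\le B_g\le4L$;*
- *unless this is call $0$, $s_0\in G_g$, $\overline d_g(s_0)\le B_g-1$ and $\overline d_g\le B_g$.*

*Apart from four rare events, the call takes $O(c|\mathcal Z|AL\ell^3/\alpha^2)$ steps and leaves valid tables. Every pair that it queued then satisfies*
$$\overline d_g(s)\le\gamma(1+64\alpha)\,\underline d_g(s)+24\alpha\,\frac{B_gr}{cL},\tag{6}$$
*where $r$ is the value of $\overline d_s(g)$ before the call.*

**Proof Sketch** After training, the rounds of most pairs would succeed while using only well-sampled actions. Lemma 12 certifies such a pair whether or not it was ever practised. Each sweep thus halves the queue in expectation. ■

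### 4.7. Proof of Theorem 5

**Proof** There are at most $2J+2\le3J\le T$ calls, and the budgets of the attempts are $2,4,8,\dots$. The rare events of Lemmas 14 and 15 therefore have total probability below $\delta$. Assume that none occurs. Lemma 14 gives the claim about $\mathcal K$, and also $\kappa(s)\le1.2(1+1.2L)\le4L$. In all calls, $\gamma\le e^{0.03\varepsilon}\le1+\varepsilon/20$. RESET is optimal for the goal $s_0$, whose tables are exact, so let $g\ne s_0$.

*Closing a pair.* Call $(s,g)$ closed if $s\in G_g$. A closed pair satisfies (6) trivially. It stays closed, because $\overline d_g$ never rises while $\underline d_g$ and $\gamma$ never fall. Suppose that a pair satisfies (6) and
$$B_gr/(cL)\le24\,d(s,g).\tag{7}$$
By (5), the last term of (6) is at most $600\alpha\,\overline d_g(s)$. Since $(1+64\alpha)/(1-600\alpha)\le1+1000\alpha$, the pair is closed in the next call.

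*Call 0.* The initial tables are valid, so Lemma 15 applies. Here $B_gr/(cL)=4$, and all pairs $(s_0,g)$ become closed. Thus $(1-\alpha)d(s_0,g)\le\overline d_g(s_0)\le1.05\,d(s_0,g)$, and the new scales satisfy
$$1+d(s_0,g)\le B_g\le4\min\{d(s_0,g),L\}.\tag{8}$$
Every $V_g^+$ of this call is at most $1+V_g^+(s_0)$ everywhere, so $\overline d_g\le1+\overline d_g(s_0)\le B_g$. By induction, the hypotheses of Lemma 15 hold in all later calls.

*Calls $1,\dots,J$.* Write $\Delta=d(s,g)+d(g,s)$, which is symmetric in $s$ and $g$. We claim that after call $i\le J$, all pairs have $\overline d_g(s)\le2\Delta+4L\,2^{-i}$. This holds for $i=0$. If it holds for $i$, then (6) gives, after the next call,
$$\overline d_g(s)\le1.1\,d(s,g)+96\alpha\,(2\Delta+4L\,2^{-i})\le2\Delta+4L\,2^{-i-1}.$$
Hence $r\le3\Delta$ for all $s\ne g$ in Step 5. With (8) this yields
$$\frac{B_gr}{cL}\le12\,d(s,g)+\frac{12\rho(s,g)}c\le24\max\Big\{d(s,g),\frac{\rho(s,g)}c\Big\}.\tag{9}$$

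*Accuracy.* In the last call, either $c\ge M$ or $c\ge\kappa(s)$ for all $s$. In both cases (5), (6) and (9) give
$$\tau(s,g|\pi_g)\le d(s,g)+\frac\varepsilon5\max\Big\{d(s,g),\frac{\rho(s,g)}M\Big\}.$$
For $s=s_0$ this is at most $(1+\varepsilon/5)^2L\le(1+\varepsilon)L$.

*Number of steps.* By (7) and (9), a call of Step 5 with effort $c$ closes all pairs whose start has $\kappa(s)\le c$. So a state $s$ belongs to $\mathcal Z$ in a call with $c\ge2$ only if $c<2\min\{\kappa(s),M\}$. Therefore
$$\sum_{\text{calls}}c\,|\mathcal Z|\le(J+2)|\mathcal K|+4\sum_{s\in\mathcal K}\min\{\kappa(s),M\}.$$
Multiply by $O(AL\ell^3/\alpha^2)$ and add the cost of discovery. The bound follows from $J=O(\log2L)$ and $\ell=O(\log\frac{SAL}{\varepsilon\delta})$. ■

### 4.8. Discussion

The closest earlier result is that of Chen et al. (2023), who introduced multiplicative accuracy for trips from $s_0$. Tarbouriech et al. (2021a) learn policies for arbitrary starts and goals in finite communicating MDPs, at a cost governed by the diameter.

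Several of our tools are borrowed.

- Successful, failed and skipped rounds come from Lim and Auer (2012), who build on Jaksch et al. (2010).
- Variance bonuses that keep the Bellman operator monotone were used by Zhang et al. (2021) and Tarbouriech et al. (2021b).
- Lemma 9 is the absorbing-state argument of Agarwal et al. (2020), which Li et al. (2024a) combined with pessimism.
- The union bound in Lemma 13 resembles the profiles of Zhang et al. (2024). Counting lists of resampling events goes back to Moser and Tardos (2010).
- Collecting fresh data and then planning pessimistically follows Li et al. (2024b); see also Ridel and Cohen (2026).
- Halving a set of tasks by training on their mixture appears in Blum et al. (2017).

The additions here are the measure $\kappa$, the random refresh times, and the use of growing stop sets to charge each state only for its own irreversibility.

We have not optimized the logarithmic factors. Also, Proposition 4 concerns the hardest MDPs with given bounds on the irreversibilities. An individual MDP may be easier, for example when its suboptimal actions are far from optimal.

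## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 4

**Proof** Let $p=2/L$, and number the actions other than RESET by $1,\dots,A-1$. The states are $s_0$, a complete binary tree of depth $b$ with root $g$ and leaves $y_1,\dots,y_n$, and $x_1,\dots,x_n$. The numbered actions act as follows.

- In $s_0$, they lead to $g$ with probability $p$ and otherwise stay.
- In an inner node, action $1$ leads to the left child and the others to the right child.
- In $y_j$, action $1$ leads to $x_j$ with probability $1/k_j$ and otherwise stays. The others lead to $g$.
- In $x_j$, action $a$ leads to $s_0$ with probability $p_{j,a}$ and otherwise to $g$.

In $\mathcal M_0$, let $p_{j,1}=(1+8\varepsilon)p$ and $p_{j,a}=(1+16\varepsilon)p$ for $a\ge2$. For each $j$ and $a\ge2$, the MDP $\mathcal M_{j,a}$ differs only in having $p_{j,a}=p$.

Every state is incrementally reachable within $L/2+b+\max_jk_j\le L$ steps. Every $w\ne s_0$ has $d(w,g)\le b+2$. Since $\rho(s,s_0)=0$ and $\rho(s,w)\le d(w,s)$, every $s\ne s_0$ has $\kappa(s)\le b+2+d(g,s)$. This is at most $4b$ in the tree and at most $5k_j$ at $x_j$, which proves the first claim.

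Stop the learner after $T$ steps. Let $q_j$ be the probability that its policy from $x_j$ to $g$ begins with action $1$, with $q_j=0$ if there is no output. Beginning with action $a$ costs at least $1+p_{j,a}/p$ steps, and beginning with RESET costs at least $1+L/2\ge2+16\varepsilon$.

In $\mathcal M_0$ the optimum is $2+8\varepsilon\le3$. A correct output has $8\varepsilon(1-q_j)\le3\varepsilon$, so $q_j\ge5/8$. In $\mathcal M_{j,a}$ the optimum is $2$. A correct output has $8\varepsilon q_j\le2\varepsilon$, so $q_j\le1/4$. Thus the event $q_j>1/2$ has probability at least $1-\delta$ in $\mathcal M_0$ and at most $\delta$ in $\mathcal M_{j,a}$.

Let $N_{j,a}$ count the executions of $(x_j,a)$, and let $\mathrm{kl}$ be the binary relative entropy. The chain rule and data processing give, as in Kaufmann et al. (2016),
$$\mathrm E_0[N_{j,a}]\ \mathrm{kl}\big((1+16\varepsilon)p,\,p\big)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\,\delta}.$$
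The divergence on the left is at most $(16\varepsilon p)^2/(p(1-p))\le1024\varepsilon^2/L$.

Every action leaves $x_j$, and $x_j$ is entered only from $y_j$, with probability at most $1/k_j$ per step. So the expected number of steps taken in $y_j$ is at least $k_j\sum_{a\ge2}\mathrm E_0N_{j,a}$. Summing over $j$ proves the second claim. ■

### A.2. Proof of Corollary 6

**Proof** By Theorem 5, $d(s_0,g)\le2L$ and $d(g,s)\le3L$ on $\mathcal K$. Hence $\rho(s,g)\le\min\{2d(g,s),\,3d(s_0,g)\}$. Together with $\kappa(s_0)=1$, this gives Parts 1 and 2.

For Part 3, run an optimal policy from $s$ to $g$. If it uses RESET with probability at least $1/2$, then $d(s,g)\ge d(s_0,g)/2$, and $\rho(s,g)\le6d(s,g)$. Otherwise it has a possible path without RESET of length at most $2d(s,g)$. This path lies in $\mathcal K$. Undoing it step by step shows that $d(g,s)\le2\beta d(s,g)$, so $\rho(s,g)\le4\beta d(s,g)$. ■

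## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 8

**Proof** Both $PV$ and $\Phi^\pm(V)$ are $1$-Lipschitz. So is $2\lambda\operatorname{Var}V$, because
$$|\operatorname{Var}V-\operatorname{Var}V'|=|\operatorname{Cov}(V-V',V+V')|\le B\|V-V'\|_\infty.$$
This gives the first claim.

Replacing $V$ by $B-V$ exchanges the signs, so consider the minus sign. Let $Y_1,\dots,Y_n$ be the values of $V-PV$ on the block, with average $\bar Y$. Then $|\lambda Y_j|\le\alpha$ and
$$\lambda n\,(PV-\Phi^-(V))\le\sum_j(-\lambda Y_j+\lambda^2Y_j^2).$$
For $|t|\le1/8$ we have $e^{-t+t^2}\le1-t+2t^2$. The exponential of the sum therefore has mean at most $\exp(2n\lambda^2\operatorname{Var}V)$. Since $e^{\max\{0,t\}}\le1+e^t$, we get $\mathrm Ee^{X^-(V)}\le2$.

Next apply $e^{t-t^2}\le1+t$, valid for $|t|\le1/2$, to $t=\lambda Y_j/2$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
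$$\bar Y-\frac\lambda2\big(\widehat{\operatorname{Var}}\,V+\bar Y^2\big)\le\frac{2\ell}{\lambda n}.$$
If $\bar Y>0$, then $\lambda\bar Y^2\le\bar Y$, and so $\Phi^-(V)-PV=\bar Y-\lambda\widehat{\operatorname{Var}}\,V\le4\ell/(\lambda n)$. If $\bar Y\le0$, this bound is trivial. ■

### B.2. Proof of Lemma 9

**Proof** For $t\in[0,B]$, let $V_t$ be the fixed point for the task in which $x$ is added to $G$ with terminal cost $t$. It does not depend on the block. By contraction, $\|V_t-V_{t'}\|_\infty\le|t-t'|$. By uniqueness of fixed points, $V^\pm=V_t$ for $t=V^\pm(x)$.

Thus $V^\pm$ is within $B/n$ of one of the $n+1$ functions $V_{jB/n}$, which are fixed under the conditioning. Lemma 8 gives $\mathrm Ee^{X^\pm(V^\pm)}\le2(n+1)e^{3\alpha}\le5T$.

By Markov's inequality, $X^+(V^+)\le\ell$ except with probability $5Te^{-\ell}$. This gives the upper bound in (3). Except with probability $2Te^{-\ell}$, none of the $n+1$ functions has the deviation described in Lemma 8. Then
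$$PV^+-\Phi^+(V^+)\le\frac{4\ell}{\lambda n}+\frac{2B}n\le\frac{5\ell}{\lambda n},$$
which is the lower bound. ■

### B.3. Proof of Lemma 10

**Proof** By RESET, $0\le f\le B$. Apply Lemma 8 to all intervals among the first $T$ entries of the stacks at states of $Z$. Outside an event of the stated probability, they all satisfy $\Phi^-(f)\le Pf+4\ell/(\lambda n)$.

For Part 1, we then have $Q_f^-(x,a)\le1+P_{x,a}f$ for all $x\in Z$ and all $a$. The Bellman equation gives $\mathcal T^-f\le f$ on $Z\setminus G$. Outside $Z\cup G$, RESET gives $\mathcal T^-f\le1+f(s_0)=f$. On $G$ we have $\mathcal T^-f=h\le f$. Iterating the monotone map $\mathcal T^-$ from $f$ shows that $V^-\le f$.

For Part 2, let $f'$ equal $f$, except that $f'(g)=1+f(s_0)$. At most one sampled value per block changes, so $\Phi^-(f')\le\Phi^-(f)+2B/n$. Hence $Q^-_{f'}(x,a)\le1+P_{x,a}f$ for $x\in Z$. As before, $\mathcal T^-f'\le f'$, and so $V^-(s_0)\le f'(s_0)=f(s_0)$. ■

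### B.4. Proof of Lemma 11

**Proof** Let $\psi(t)=1+\lambda t-2\lambda^2t^2$. On $[0,B]$,
$$(1-4\alpha)\lambda\le\psi'\le\lambda,\qquad1\le\psi\le1+\alpha,\qquad e^{(1-6\alpha)\lambda t}\le\psi(t)\le e^{\lambda t}.$$
By the tangent bound at $V(x)$ and (4),
$$\begin{aligned}P\psi(V)&=\psi(PV)-2\lambda^2\operatorname{Var}V\\&\le\psi(V(x))-\lambda(1-4\alpha)(1-\alpha)+z\\&\le\psi(V(x))\,e^{-(1-6\alpha)\lambda+z}.\end{aligned}$$
So the product, over the segment steps $x\to x'$ made so far, of
$$\frac{\psi(V(x'))}{\psi(V(x))}\,e^{(1-6\alpha)\lambda-z}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality it never exceeds $e^\ell$, with probability at least $1-e^{-\ell}$. The ratios telescope within each segment. Taking logarithms and using the bounds on $\psi$ gives the claim. ■

### B.5. Proof of Lemma 12

**Proof** Let $\varphi(t)=1-\lambda t-3\lambda^2t^2$. On $[0,B]$,
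$$0<-\varphi'\le(1+6\alpha)\lambda,\qquad\varphi\ge1-2\alpha,\qquad e^{-(1+9\alpha)\lambda t}\le\varphi(t)\le e^{-\lambda t}.$$
By the tangent bound at $V(x)$ and the hypothesis,
$$\begin{aligned}P\varphi(V)&=\varphi(PV)-3\lambda^2\operatorname{Var}V\\&\le\varphi(V(x))+(1+6\alpha)(\lambda+y)\\&\le\varphi(V(x))\,e^{(1+9\alpha)(\lambda+y)}.\end{aligned}$$
So the product over all leg steps of $\frac{\varphi(V(x'))}{\varphi(V(x))}e^{-(1+9\alpha)(\lambda+y)}$ has mean at most $1$.

On the event in the lemma, the number of leg steps plus the sum of $V$ at the ends of the legs is at most $\gamma F$. The logarithm of the product is then at least
$$\lambda NV(s)-(1+9\alpha)\lambda\gamma F-7\ell.$$
The event has probability at least $e^{-\ell}$, so this number is at most $\ell$. Substituting $F$ gives
$$V(s)\le\gamma\Big((1+16\alpha)v+\frac{12\ell}{\lambda N}\Big).$$
Finally, $\ell/(\lambda N)\le\alpha B(v+r)/(cL)\le4\alpha v+\alpha Br/(cL)$. ■

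### B.6. Proof of Lemma 13

**Proof** Put $D=|\mathcal Z|A$. Consider a leg step $t$ whose action is not RESET. Let $p_t$ be the probability of heads and $\xi_t$ its indicator. Let $X_t$ be the excess $X^-(V^-)$ of the current block of the executed pair, or $0$ if that block is empty. Both $p_t$ and $X_t$ are determined before the step.

*Step 1: there are few refreshes.* Draw the coins of a pair in advance. Its block lengths are then $n_1=1,n_2,\dots$, where, given the earlier lengths, $n_{j+1}$ is geometric with mean $16n_j$. Such a variable has the law of $\lceil E/\mu\rceil$, with $E$ standard exponential and $\mu=-\log(1-\frac1{16n_j})\le\frac1{15n_j}$. Therefore
$$\mathrm E\big[n_{j+1}^{-1/2}\mid n_j\big]\le\sqrt{\pi\mu}\le\tfrac12n_j^{-1/2},$$
and $\Pr(n_{\ell+1}\le T)\le\sqrt T\,2^{-\ell}$. Except with probability $D\sqrt T\,2^{-\ell}$, there are at most $D\ell$ refreshes, and hence at most $D\ell$ skipped rounds.

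*Step 2: the excess at refreshes.* A *script* consists of a menu and a list of $k\le D\ell$ entries. Each entry names a task from the menu, a pair $(x,a)$ with $x\in\mathcal K\setminus G$ to be refreshed, and a new block length between $1$ and $T$. There are $e^{O(D\ell^2)}$ scripts.

Fix a script. The successive blocks of a pair are consecutive intervals of its stack. So the script determines the positions of all blocks just before entry $j$, and in particular the block $I_j$ that this entry discards. Let $\tilde X_j$ be the excess of $I_j$ at the optimistic value computed from those blocks for the $j$-th task, or $0$ if $I_j$ is empty. These variables are functions of the stacks alone. They are defined whether or not the learner follows the script.

The variables $\tilde X_{j+1},\dots,\tilde X_k$ do not involve the entries in $I_j$, since that block has been discarded. Conditioning on everything outside $I_j$ and applying Lemma 9 gives
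$$\mathrm E\,e^{\tilde X_j+\dots+\tilde X_k}\le5T\ \mathrm E\,e^{\tilde X_{j+1}+\dots+\tilde X_k}.$$
Hence $\mathrm E\exp(\sum_j\tilde X_j)\le(5T)^{D\ell}=e^{O(D\ell^2)}$. By Markov's inequality and a union bound, except with probability $e^{-\ell}$, all scripts have $\sum_j\tilde X_j=O(D\ell^2)$. On the event of Step 1 the actual refreshes form a script, so
$$\sum_t\xi_tX_t=O(D\ell^2).$$

*Step 3: the largest excess.* Given the task, $V^-$ is determined by its values on $\mathcal K\setminus G$ and its common value outside $\mathcal K\cup G$. Round these at most $|\mathcal Z|+1$ numbers to multiples of $B/T$. This changes an excess by at most $3\alpha$. There are $e^{O(D\ell)}$ combinations of a task, a rounded function and a stack interval. By Lemma 8 and a union bound, except with probability $e^{-\ell}$, all $t$ satisfy $X_t+5\ell\le W$ for a deterministic $W=O(D\ell)$.

*Step 4: from refreshes to all steps.* Let $w_t=\min\{X_t+5\ell,W\}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the conditional mean of $e^{-\xi_tw_t/W}$ is at most $e^{-p_tw_t/(2W)}$. So $\exp\big(\sum_t(p_t/2-\xi_t)w_t/W\big)$ has mean at most $1$. Except with probability $e^{-\ell}$,
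$$\sum_tp_tw_t\le2\sum_t\xi_tw_t+2W\ell.$$
Define the charge $z_t=16p_t(X_t+5\ell)$, with $z_t=0$ for RESET steps. By Steps 1–3, $\sum_tz_t=O(D\ell^2)$.

*Step 5: failed rounds.* In a round with admissible $V=V^-$, these charges satisfy (4). For a block of length $n\ge1$ we have $z_t=(X_t+5\ell)/n$, so
$$PV\le\Phi^-(V)+2\lambda\operatorname{Var}V+\frac{X_t}{\lambda n}=Q_V^-(x,a)-1+2\lambda\operatorname{Var}V+\frac{z_t}\lambda,$$
and (1) applies. For RESET, (1) applies directly. For an empty block, $z_t/\lambda\ge B+1$.

Apply Lemma 11 to the legs of each of the at most $T$ rounds. Since $V=h$ on $G$, a round with total charge at most $\ell$ has cost at most $F$ and does not fail. So $O(D\ell)$ of these rounds fail. The exceptional events have total probability at most $D\sqrt T\,2^{-\ell}+(T+3)e^{-\ell}$, so their union is rare. ■

### B.7. Proof of Lemma 14

**Proof** Fix an attempt. In all its rounds $B=4L$, $V^-$ is admissible, and $u\le(1+112\alpha)L<(1+\varepsilon/5)L$.

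*No distant state is added.* Condition on the past at the start of a round with candidate $g$. Let $f=d_{\mathcal K}(\cdot,g)$ for the current $\mathcal K$, and suppose that $f(s_0)>(1+\varepsilon/5)L$.

If $f(s_0)=\infty$, no leg can reach $g$. Otherwise, restarting the leg after a suitable fixed time would reach $g$ in finite expected time.

If $f(s_0)<\infty$, let $V=\min\{1,B/(1+f(s_0))\}\,f$. This function satisfies the inequalities of Lemma 12 with $y=0$ and $\gamma=1$. Also $V(s_0)\ge\min\{f(s_0),2L\}>u$. So the round succeeds with probability below $e^{-\ell}$.

Apart from a rare event, each added state is thus within distance $(1+\varepsilon/5)L$ by a policy on the earlier states. In particular, $\mathcal K\subseteq\mathcal S^\to_{(1+\varepsilon)L}$ throughout the attempt.

*No state is missed.* List $\mathcal S_L^\to$ as $z_0,z_1,\dots$ according to Definition 2. Apply Lemma 10 to $Z=\{z_0,\dots,z_{j-1}\}$ and $g=z_j$, for each $j\le T+1$ in the list. The union of the exceptional events is rare.

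Suppose that $z_j$ is the first state of the list outside $\mathcal K$. Then $j\le|\mathcal K|\le T+1$. If $z_j$ is a candidate, Part 1 gives it $V^-(s_0)\le L$. If it is not, Part 2 gives the same for $\bot$. So the stopping test is not met.

*Time.* Suppose that $T\ge S$, and let $\mathcal Z=\mathcal S^\to_{(1+\varepsilon)L}$. Let $\mathcal G$ consist of $\bot$ and all $y$ with $P_{x,a}(y)\ge e^{-\ell}$ for some $x\in\mathcal Z$ and some $a$. Then $|\mathcal G|\le1+SAe^\ell\le e^{2\ell}$.

Two given entries of a stack at $\mathcal Z$ coincide at a state outside $\mathcal G$ with probability at most $e^{-\ell}$. Apart from a rare event, all candidates therefore lie in $\mathcal G$.

For each ordering of $\mathcal Z$ that begins with $s_0$, form the menu of the discovery tasks whose $\mathcal K$ is an initial segment and whose candidate lies in $\mathcal G$. Lemma 13 applies to the attempt stopped as soon as $\mathcal K\not\subseteq\mathcal Z$ or a candidate lies outside $\mathcal G$. Outside the rare events above, this stop never occurs.

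The attempt thus has at most $S+C_1SA\ell+1$ rounds, each with $O(L\ell/\alpha^2)$ leg steps. It is not given up once $T\ge CSAL\ell^2/\alpha^2$, for a suitable constant $C$. The first such budget is $O\big(\frac{SAL}{\alpha^2}\log^2\frac{SAL}{\alpha\delta}\big)$. The earlier attempts and the RESET transfers add only a constant factor. ■

### B.8. Proof of Lemma 15

**Proof** Condition on the start of the call. The tasks are then fixed, and by (5) all transfers end almost surely.

*Validity.* Apply Lemma 10 with $Z=\mathcal K$ to every goal and every sweep. Apart from a rare event, every optimistic value for $g$ is at most $d(\cdot,g)$, and hence admissible. So the update of $\underline d_g$ is valid.

The numbers $n(x,a)$ are independent of the stacks of the sampling step. Define the fresh blocks as initial intervals of these stacks, even if the sweep is abandoned. By Lemma 9, apart from a rare event, (3) holds in all sweeps, for all $g$ and all nonempty fresh blocks at states outside $G_g$.

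If $V_g^+$ is admissible, (1) and (3) give $V_g^+(x)\ge1-\alpha+P_{x,a}V_g^+$ for its greedy action at each $x\notin G_g$. On $G_g$ it equals the old $\overline d_g$. So at each $x\ne g$, a function attaining the new minimum satisfies the validity inequality with the action $\pi_g(x)$. Replacing this function by the minimum on the right side preserves the inequality.

*Removed pairs.* If $(s,g)$ is removed, the corresponding $V_g^+$ is admissible. In call $0$ this holds because $V_g^+(s_0)\le u\le2L$. In later calls it holds because $V_g^+(s_0)=\overline d_g(s_0)\le B_g-1$. The new tables therefore have $\overline d_g(s)\le\gamma u$ and $\underline d_g(s)\ge v$, which gives (6).

*The queue empties.* Condition on the start of a sweep. We show that a uniformly drawn queued pair stays in the queue with probability at most $1/2$.

Imagine the training continued for $R$ rounds. Apply Lemma 10, and Lemma 13 with a single menu. Outside an event of probability less than $1/16$, at most $R/16$ of these rounds are unsuccessful. So round $k+1$ succeeds with probability at least $7/8$. Omitting its coins can only raise this probability.

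Now consider an imaginary frozen round for a uniformly drawn pair. Given the frozen blocks, let it be independent of all batches. We have just shown that it succeeds with probability at least $7/8$.

For $e=(x,a)$ with $a\ne$ RESET, let $\nu_e$ be its number of leg steps at $e$. Let $N_e^{(j)}$ be the corresponding count in batch $j$ of the counting step. We use $0/0=0$. By exchangeability of the imaginary round and the rounds of a batch,
$$\mathrm E\min\Big\{1,\frac{\nu_e}{N_e^{(j)}}\Big\}\le2\,\mathrm E\frac{\nu_e}{\nu_e+N_e^{(j)}}\le\frac1{32D}.$$
At least $\ell$ of the $2\ell$ batches have $N_e^{(j)}\le n(e)$. Hence $\mathrm E\min\{1,\nu_e/n(e)\}\le1/(16D)$. Summing over the at most $D$ pairs $e$ gives
$$\Pr\Big(\sum_e\frac{\nu_e}{n(e)}>1\Big)\le\frac1{16}.$$

Call a queued pair *covered* if, given the frozen blocks and the numbers $n(e)$, its frozen round has probability at least $1/2$ of succeeding with $\sum_e\nu_e/n(e)\le1$. By Markov's inequality, the drawn pair is uncovered with probability at most $2(\frac18+\frac1{16})=\frac38$.

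Suppose that the sweep is abandoned because of $e$. Then the $\ell$ largest counts of $e$ among all $4\ell$ batches, with ties broken at random, all belong to the counting step. By exchangeability this has probability at most $2^{-\ell}$. So the probability that the sweep is abandoned or that (3) fails is less than $1/8$.

If neither happens, every covered pair $(s,g)$ is removed. To see this, fix the fresh blocks and apply Lemma 12 to the pair's frozen round, with $V=V_g^+$. Take $y(e)=6\ell/n(e)$, and $y=0$ for RESET. On $G_g$ we have $V=\overline d_g\le\gamma\,\underline d_g$. Elsewhere $V(x)\le Q^+_V(x,a)$ for every permitted $a$, so (3) gives the required inequality. The lemma yields $V_g^+(s)\le\gamma u$.

Each sweep therefore at least halves the expected length of the queue. After $\ell$ sweeps the queue is nonempty with probability at most $|\mathcal K|^22^{-\ell}$, which is rare.

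*Number of steps.* There are $O(D\ell^2)$ rounds, each with $O(m)$ leg steps. In call $0$, a transfer takes at most one step per leg.

In later calls, apply Lemma 11 to the transfers of a round, with scale $4L$ and zero charges. Use $V=\overline d_g$ for the parts that follow $\pi_g$, and $V=\overline d_s$ for those that follow $\pi_s$. Validity gives (4). The first parts start in $G_g$, where $\overline d_g\le2\underline d_g$, and only while the cost is at most $F$. So their starting values sum to at most $2F$. The starting values of the second parts sum to at most $4L+Nr$. Both sums are $O(m)$, and so is $4L\ell/\alpha$.

Apart from a rare event, every round thus takes $O(m)$ steps in all. The call takes $O(D\ell^2m)=O(c|\mathcal Z|AL\ell^3/\alpha^2)$ steps. ■
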